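# Peeling Discovers Nested Communities Optimally

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeatedly deleting a vertex of smallest degree is the standard way to order a graph from its periphery to its core. Tatti and Gionis segment this order to obtain a sequence of nested communities, but they do not bound the distance between the result and the structure present in the graph.

We prove that their algorithm is statistically optimal. Suppose that any nested structure on $n$ vertices is observed with Gaussian noise of variance $\sigma^2$. Then the unmodified algorithm estimates it with total squared error $O(\sigma^2n)$, whatever the number, sizes and densities of the communities. No estimator, of any running time, improves on this by more than a constant factor. When vertices are deleted in batches, the same holds for all independent sub-Gaussian noise and, in Hellinger distance, for unweighted random graphs of every density.

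## 1 Introduction

Many networks consist of a dense core surrounded by increasingly sparse layers. Tatti and Gionis [22] model this by a sequence of nested communities, chosen so that the edge weights in each layer are as uniform as possible. They order the vertices by *peeling*, that is, by repeatedly removing a vertex of smallest degree, and then segment the order optimally. Everything therefore depends on the order. They support it with local density inequalities and experiments, but give no guarantee for the final output.

There are reasons to doubt that a sharp guarantee exists. With two layers the problem contains planted clique, where efficient algorithms are believed to miss communities that exhaustive search finds. With many layers, such losses could add up over all scales. Peeling also reuses the same noisy weights in every step, and each wrong removal lowers the degrees of the vertices further inside.

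We show that peeling is nevertheless optimal. Under Gaussian noise, its squared error over all pairs is a constant per vertex, which matches a lower bound for all estimators. One order works for every number of communities simultaneously. Peeling in batches extends the result to unweighted graphs of any density, in near-linear time. We also show that peeling recovers the whole sequence exactly whenever each community stands out within the next one, even if the innermost has polylogarithmic size.

The proof has three ingredients. First, the damage done to the inner communities in one round is bounded by the square of a single degree, regardless of the number of scales. Second, having survived earlier rounds is an increasing event, so reusing the data can only help the inner vertices. Third, under Gaussian noise peeling is exactly a competition between independent Brownian motions, and their independence stops cascades of wrong removals.

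Section 2 fixes notation and Section 3 states the results, which are proved in Section 4. We review earlier work in Section 5, give lower bounds in Section 6, and close in Section 7.

## 2 Preliminaries

Let $V$ be a set of $n\ge3$ vertices and let $S\subsetneq V$ be a possibly empty set of *sources*. An *array* $X$ assigns a real number $X_{uv}$ to each unordered pair of distinct vertices. A weighted graph is an array $A$ whose non-edges have weight $0$. The degree of $u$ into a set $U$ is
$$X(u,U)=\sum_{v\in U\setminus\{u\}}X_{uv}.$$
We write $\|X\|_U$ for the Euclidean norm over the pairs that lie in $U$ but not in $S$, and $\|X\|=\|X\|_V$. Inner products use the same pairs.

An *order* $\pi=(v_1,\dots,v_n)$ always begins with $S$, and $U_m=\{v_1,\dots,v_m\}$ is its prefix of size $m$.

**Definition 1.** An array $X$ is *nested along* $\pi$ if there are *levels* $c_1\ge\dots\ge c_n$ with $X_{v_iv_j}=c_j$ for $i<j$. We write $\mathcal N_k$ for the arrays that are nested along some order and have at most $k$ distinct levels.

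We may assume $c_1=\dots=c_{s+1}$ for $s=\max(1,|S|)$, since this affects only pairs inside $S$. The *communities* of $X$ are the sets of vertices whose level is at least a given value. The pairs sharing one value form a *layer*.

For a nested $X$ and any order $\pi$, let $X^\pi$ be the array nested along $\pi$ with the same sequence of levels. It has the same multiset of entries as $X$, and any two arrays nested along $\pi$ are similarly ordered. The rearrangement inequality therefore gives
$$\|X^\pi-Y^\pi\|\le\|X-Y\|.\tag{1}$$

The letters $C,c$ denote positive absolute constants. A variable $Z$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{tZ}\le e^{\sigma^2t^2/2}$ for all $t$. We use four standard inequalities.

- **Harris** [12]. For independent real variables, conditioning on an increasing event cannot raise the probability of a decreasing event.
- **Chernoff.** A sum $T$ of independent variables in $[0,b]$, with $\mathbb ET=\mu$, satisfies $\Pr(T\le\mu/2)\le e^{-\mu/(8b)}$. If $b=1$, then $\Pr(\pm(\sqrt T-\sqrt\mu)\ge t)\le e^{-t^2}$, because the usual exponent $y\log(y/\mu)-y+\mu$ is at least $(\sqrt y-\sqrt\mu)^2$.
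- **Reflection.** A standard Brownian motion satisfies $\Pr(\max_{t\le\tau}\beta(t)\ge z\sqrt\tau)\le e^{-z^2/2}$ for $z\ge0$.
- **Dudley** [23, Section 8.1]. If $W$ has independent $1$-sub-Gaussian entries and a set $\mathcal T\ni0$ has covering numbers $\mathrm{cov}(\varepsilon)$, then $(\mathbb E\sup_{X\in\mathcal T}|\langle W,X\rangle|^3)^{1/3}\le C\int_0^\infty\sqrt{\log \mathrm{cov}(\varepsilon)}\,d\varepsilon$.

## 3 Nested Communities in Random Graphs

In this notation, the problem of [22] reads as follows.

**Problem 1.** Given $A$, $S$ and $k$, find $X\in\mathcal N_k$ minimizing $q(X)=\|A-X\|^2$.

At an optimum each level is the density of its layer, so $q$ is the density-uniformity score of [22]. We impose monotonicity on the densities of the layers, which is the constraint that their algorithm enforces.

That algorithm has two steps. **SortVertices** starts from $U=V$ and repeatedly removes the vertex $u\in U\setminus S$ with the smallest $A(u,U)$, filling the order $\pi$ from the back. The *segmentation* step then returns the array $\hat M_k\in\mathcal N_k$ that is nested along $\pi$ and closest to $A$. It pools adjacent violators and applies dynamic programming [11]. For $k=n$ the pooling alone suffices and takes linear time.

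We also study a version that recomputes degrees less often.

**Algorithm outline: BatchSort**

1. Start with $U=V$.
2. Compute $A(u,U)$ for every $u\in U\setminus S$.
3. Remove the $\max(1,\lfloor|U|/8\rfloor)$ vertices with the smallest values, smallest first, stopping if only $S$ remains.
4. Repeat from step 2 until $U=S$.

On a graph with edge set $E$ this takes $O(|E|+n\log n)$ time. Both algorithms break ties by a fixed labeling.

Some assumption on the input is needed. Let $n\ge7$, $S=\{a\}$ and $A_{ab}=2$. Give weight $1-2/(n-2)$ to the other pairs meeting $\{a,b\}$, and weight $1$ to the rest. Peeling removes $b$ first, which forces a score of at least $1/2$. The sequence $\{a\}\subset\{a,b\}\subset V$ has score at most $8/(n-2)$.

From now on the weights $A_{uv}$ are independent, and $M=\mathbb EA$ is an unknown nested array. We denote its levels by $x_u$, so $M_{uv}=\min(x_u,x_v)$. We consider three models.

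- *Gaussian:* the entries of $W=A-M$ are $N(0,\sigma^2)$. Here Problem 1 is maximum-likelihood estimation.
- *Sub-Gaussian:* the entries of $W$ are $\sigma$-sub-Gaussian, possibly with different laws.
- *Bernoulli:* $A$ is an unweighted graph with edge probabilities $M$. This is the layered core–periphery model [7].

Our main result makes no further assumption on $M$.

**Theorem 1.** *Let $\pi$ be produced by SortVertices in the Gaussian model, or by BatchSort in the sub-Gaussian model. Let $\Delta_k=\min_{X\in\mathcal N_k}\|X-M\|$. Then:*

*(a) $\mathbb E\|M^\pi-M\|^2\le C\sigma^2n$.*

*(b) For every $0<\varepsilon\le1$,*
$$\mathbb E\max_k\left(\|\hat M_k-M\|^2-(1+\varepsilon)\Delta_k^2\right)\le C\sigma^2n/\varepsilon.$$

*(c) If $M\in\mathcal N_k$, then $\mathbb E\big[q(\hat M_k)-\min_{X\in\mathcal N_k}q(X)\big]\le C\sigma^2n$.*

Since $\Delta_n=0$, the parameter-free estimator $\hat M_n$ always has risk $O(\sigma^2n)$. In the Gaussian model with $|S|\le n/2$, the optimal score in (c) is of order $\sigma^2n^2$, so the relative excess is $O(1/n)$.

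In a sparse graph the noise is much smaller in the periphery than in the core. The appropriate loss is then the Hellinger distance, which compares entrywise square roots.

**Theorem 2.** *In the Bernoulli model, BatchSort satisfies $\mathbb E\|\sqrt{M^\pi}-\sqrt M\|^2\le Cn$. One segmentation along $\pi$ yields an estimator $\tilde M_k\in\mathcal N_k$ with*
$$\Big(\mathbb E\big\|\sqrt{\tilde M_k}-\sqrt M\big\|^2\Big)^{1/2}\le\min_{X\in\mathcal N_k}\|X-\sqrt M\|+C\sqrt n.$$

Section 6 shows that both rates are optimal. Our last result concerns exact recovery.

**Theorem 3.** *Let $M$ have distinct levels $p_1>\dots>p_k$ and communities $V_1\subset\dots\subset V_k=V$ of sizes $n_i$. Put $\gamma_i=(n_i-1)(p_i-p_{i+1})$ and $\nu_i=(n_{i+1}-1)p_{i+1}$. Suppose that, for a sufficiently large absolute constant $C$ and all $i<k$,*

- *$\gamma_i\ge C\sigma\sqrt{n_{i+1}\log n}$ in the sub-Gaussian model, or*
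- *$\sqrt{\nu_i+\gamma_i}-\sqrt{\nu_i}\ge C\sqrt{\log n}$ in the Bernoulli model.*

*Then, with probability at least $1-1/n$, every $V_i$ is a prefix of the order produced by SortVertices.*

Thus a community competes only with the noise inside the next one. For example, take $n_1\approx\log^3n$ and $n_{i+1}\approx n_i^{3/2}$, with edge probabilities equally spaced in $[1/4,3/4]$. For large $n$, peeling finds $V_1$ exactly, although the degrees in the whole graph fluctuate by about $\sqrt n$.

## 4 Analysis of the Peeling Order

We first bound the error of one round deterministically. We then apply the bound to BatchSort and to SortVertices, and finally analyze the segmentation. By scaling, we take $\sigma=1$.

### 4.1 Nested Communities and One Round of Peeling

For a prefix $U\supseteq S$, let $D(U)$ be the minimum of $\|Y-M\|_U$ over all $Y$ nested along $\pi$. It vanishes if $U=S$ or $|U|\le2$. Applying (1) to a minimizer $Y=Y^\pi$ gives
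$$\|M^\pi-M\|\le2D(V).\tag{2}$$

A *round* is a pair of prefixes $S\subseteq U'\subset U$. We write $N=|U|$, and $I=U\setminus U'$ for the removed vertices. Given a threshold $\lambda$, define for $u\in U$
$$G_u=\sum_{v\in U\setminus\{u\}}(M_{uv}-\lambda)_+,\qquad \Phi_u=\sum_{v\in U\setminus\{u\}}(M_{uv}-\lambda)_+^2.$$
The quantity $G_u$ is the degree advantage that protects $u$, and $\Phi_u$ is the cost of removing it anyway. The next lemma separates this cost from that of inversions below $\lambda$.

**Lemma 1.** *Let $e_u\ge0$ satisfy $\min(x_u,\lambda)-\min(x_v,\lambda)\le e_u+e_v$ whenever $u\in I$ and $v$ precedes $u$. Then*
$$D(U)\le D(U')+\Big(N\sum_{u\in U}e_u^2\Big)^{1/2}+\Big(\sum_{u\in I}\Phi_u\Big)^{1/2}.$$

*Proof.* Write $y_u=\min(x_u,\lambda)$. For $u\in I$, let $c_u$ be the maximum of $y_w-e_w$ over the $w\in I$ that equal or follow $u$. These numbers are non-increasing along $\pi$. We have $c_u\ge y_u-e_u$, and $c_u\le y_v+e_v$ whenever $v$ equals or precedes $u$. Hence, for $v$ preceding $u$,
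$$|c_u-M_{uv}|\le\max(e_u,e_v)+(M_{uv}-\lambda)_+.$$

Let $c^*=\max_{u\in I}c_u$, and let $Y$ attain $D(U')$. For $u,v\in U'$ we have $c^*\le M_{uv}+\max(e_u,e_v)$, so
$$|\max(Y_{uv},c^*)-M_{uv}|\le|Y_{uv}-M_{uv}|+\max(e_u,e_v).$$
The array $\max(Y,c^*)$ on $U'$, followed by the levels $c_u$ on $I$, is nested along $\pi$. The triangle inequality completes the proof. ∎

The second lemma explains why the number of layers does not appear in our bounds.

**Lemma 2.** *For every $z\ge0$, we have $\sum_{u:\,G_u\le z}\Phi_u\le2z^2$.*

*Proof.* Let $w$ have the highest level among the vertices in the sum. Then $\Phi_w\le G_w^2\le z^2$. For any other $u$ in the sum, each term of $G_u$ is at most $(x_u-\lambda)_+=(M_{uw}-\lambda)_+$. Thus $\Phi_u\le z(M_{uw}-\lambda)_+$, and these bounds add up to at most $zG_w\le z^2$. ∎

We also need two comparisons of expected degrees. Let $u,v$ lie in any set $T$, with $x_v\le\lambda$ and $x_v<x_u$. The difference $M(u,T)-M(v,T)$ is the sum of the non-negative terms $M_{uw}-M_{vw}$ over $w\in T\setminus\{u,v\}$. Consequently,
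$$M(u,T)-M(v,T)\ge(\min(x_u,\lambda)-x_v)\,\big|\{w\in T\setminus\{u\}:x_w\ge\lambda\}\big|,\tag{3}$$
$$M(u,T)-M(v,T)\ge\sum_{w\in T\setminus\{u\}}(M_{uw}-\lambda)_+.\tag{4}$$
Such a $v$ is never a source, because sources have the highest level.

For both algorithms we cut the order into rounds at the sizes used by BatchSort. In each round, $\lambda$ is the $\lceil N/2\rceil$-th largest level in $U$. At least $N/2$ vertices of $U$ then have level at least $\lambda$, and more than $N/2$ have level at most $\lambda$.

Put $\ell=\log(en/N)$. The sizes $N$ are deterministic and shrink by a factor of at most $15/16$ per round, so
$$\sum_{\text{rounds}}\sqrt{N\ell}\le C\sqrt n.\tag{5}$$
By Minkowski's inequality, $\mathbb ED(V)^2\le Cn$ follows if both error terms in Lemma 1 have second moment $O(N\ell)$.

### 4.2 Peeling in Batches

The set $U$ depends on the weights inside it. The following lemma controls this dependence.

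**Lemma 3.** *Stop either algorithm when it is about to compute degrees in a set $U$ of a given size. Condition on the sequence of removed vertices and on all weights not inside $U$. Then every decreasing event in the weights inside $U$ has at most the probability that it has for the fixed set $U$.*

*Proof.* Fix the sequence and the outside weights. This fixes every degree ever computed for a removed vertex. The sequence occurs exactly when those degrees compare correctly and each vertex of $U\setminus S$ had a large enough degree at each earlier comparison. This event is increasing in the weights inside $U$, so Harris' inequality applies. ∎

We treat the two models together. In the sub-Gaussian model, let $\psi(y)=y$ and $f(d)=d/\sqrt{|U|}$. In the Bernoulli model, let $\psi(y)=\sqrt y$ and $f(d)=\sqrt d$. Define
$$R_u(U)=f(A(u,U))-f(M(u,U)).$$
For fixed $u$ and $U$, both models give $\Pr(\pm R_u(U)\ge t)\le e^{-t^2/2}$.

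**Lemma 4.** *For fixed sets $T$ and $U\neq\emptyset$,*
$$\mathbb E\exp\Big(\frac1{16}\sum_{u\in T}R_u(U)^2\Big)\le3^{|T|}.$$
*Hence, over any fixed family of at most $e^h$ pairs $(T,U)$ with $|T|\le N$, the expected maximum of $\sum_{u\in T}R_u(U)^2$ is at most $C(h+N)$.*

*Proof.* Split the degree of $u$ into the pairs whose other end has a smaller label and those whose other end has a larger label. Let $R'_u$ and $R''_u$ be the corresponding deviations, with the same $f$. Then $R_u^2\le2R_u'^2+2R_u''^2$. The $R'_u$ depend on disjoint pairs, so they are independent, and their tails give $\mathbb Ee^{R_u'^2/4}\le3$. The same holds for the $R''_u$. Cauchy–Schwarz proves the first claim, and Jensen's inequality gives the second. ∎

*Proof of Theorem 1(a) for BatchSort, and of the first claim of Theorem 2.* We apply Lemma 1 to the nested array $\psi(M)$ with threshold $\psi(\lambda)$, and denote its costs by $\Phi^\psi_u$. The symbols $G_u$ and $\Phi_u$ still refer to $M$.

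Fix a round with $N\ge3$. Write $\mu_u=M(u,U)$, $R_u=R_u(U)$ and $\Xi^2=\frac1N\sum_{u\in U}R_u^2$. There are at most $e^{N\ell}$ sets of size $N$, so Lemma 4 gives $\mathbb E\Xi^2\le C\ell$.

*Inversions.* Let $v$ precede $u\in I$, with $y=\min(x_u,\lambda)>x_v$. Since $A(u,U)\le A(v,U)$, we have $f(\mu_u)-f(\mu_v)\le|R_u|+|R_v|$. By (3), $\mu_u-\mu_v\ge\frac N4(y-x_v)$. It follows that
$$f(\mu_u)-f(\mu_v)\ge\frac{\sqrt N}4\big(\psi(y)-\psi(x_v)\big).$$
This is immediate in the sub-Gaussian model. In the Bernoulli model $\mu_v\le Nx_v$, so the left side is at least $\sqrt{N(3x_v+y)/4}-\sqrt{Nx_v}$, and concavity gives the bound. We may therefore take $e_u=4|R_u|/\sqrt N$, for which $N\sum e_u^2=16N\Xi^2$.

*Inner vertices.* Let $g_u=f(\mu_u)-f(\mu_u-G_u)$. We claim that, for every $z\ge0$,
$$\sum_{u:\,g_u\le z}\Phi^\psi_u\le18Nz^2.\tag{6}$$
In the sub-Gaussian model this follows directly from Lemma 2. In the Bernoulli model $0\le\mu_u-G_u\le N\lambda$, so $g_u\le z$ implies $G_u\le2z\sqrt{N\lambda}+z^2$. If $z^2\ge N\lambda$, then $\Phi_u^\psi\le G_u\le3z^2$. Otherwise $G_u\le3z\sqrt{N\lambda}$ and $\Phi^\psi_u\le\Phi_u/\lambda$, and Lemma 2 gives (6).

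At least $N/4$ vertices of level at most $\lambda$ survive the round. One of them, say $v$, has $|R_v|\le2\Xi$. If $u\in I$ and $x_u>\lambda$, then (4) gives
$$g_u\le f(\mu_u)-f(\mu_v)\le2\Xi-R_u.$$
So either $g_u\le4\Xi$ or $R_u\le-g_u/2$. Under the conditioning of Lemma 3, the numbers $g_u$ and $\Phi_u^\psi$ are fixed, and the second event has probability at most $e^{-g_u^2/8}$. Using (6) for both cases,
$$\mathbb E\sum_{u\in I}\Phi_u^\psi\le288N\,\mathbb E\Xi^2+18N\sum_{j\ge0}(j+1)^2e^{-j^2/8}\le CN\ell.$$
Lemma 1, (5) and (2) finish the proof. ∎

### 4.3 Peeling One Vertex at a Time

Exact recovery follows from the lemmas already proved.

*Proof of Theorem 3.* Let $t=C'\sqrt{\log n}$. By Lemma 3, we have $R_u(U_m)>-t$ for all steps $m$ and all $u\in U_m$, except with probability $n^2e^{-t^2/2}$. By Lemma 4, for every $i$, each nonempty $T\subseteq V\setminus V_i$ contains a vertex $v$ with $R_v(V_i\cup T)<t$, except with total probability $n\sum_{j\ge1}(3ne^{-t^2/16})^j$. For large $C'$, the two probabilities add up to at most $1/n$.

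Suppose that the current set is $V_i\cup T$, where $\emptyset\ne T\subseteq V_{i+1}\setminus V_i$, and let $m\le n_{i+1}$ be its size. Vertices of $T$ have expected degree $(m-1)p_{i+1}$, and those of $V_i$ have $\gamma_i$ more. If $C\ge2C'$, the two values differ by at least $2t$ after applying $f$. So some vertex of $T$ has smaller degree than every vertex of $V_i$, and the next removal is from $T$. The theorem follows by induction on the steps. ∎

Theorem 1(a) is harder, because the advantage $G_u$ can disappear during a round. A weak community may be removed first, exposing the next one, and so on through all scales. To exclude this, we replace the degrees by independent processes. Put $t_m=1/(m-2)$.

**Lemma 5.** *Let $\beta_u$, $u\in V$, be independent standard Brownian motions. In the Gaussian model, the removals of SortVertices for $m\ge3$ have the same joint law as those of the process that removes the vertex $u\in U_m\setminus S$ minimizing*
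$$M(u,U_m)+(m-2)\beta_u(t_m).$$

*Proof.* For $|U|=m$, let $d^U=(W(u,U))_{u\in U}$, and let $\Pi$ subtract from a vector its mean. The choice made at $U$ depends on $W$ only through $\Pi d^U$. The covariance of $d^U$ is $(m-2)\mathrm{Id}+J$, where $J$ is the all-ones matrix. Hence $\Pi d^V$ has the law of $\Pi((n-2)\beta_u(t_n))_u$.

Fix $U$ with $m\ge4$, fix $v\in U$, and put $U'=U\setminus\{v\}$. Let
$$\alpha=\frac{m-3}{m-2},\qquad \zeta=\Pi d^{U'}-\alpha\,\Pi(d^U|_{U'}).$$
The covariance of $d^{U'}$ with $d^U|_{U'}$ is $(m-3)\mathrm{Id}+J$, and with $d^U_v$ it is zero. The covariance of $d^U|_{U'}$ with $d^U_v$ is the all-ones vector. So $\zeta$ is uncorrelated with $d^U$, and its covariance is $(m-3)\Pi-\alpha^2(m-2)\Pi=\alpha\Pi$.

Thus $\zeta$ is independent of $d^U$ together with the entries of $W$ not inside $U$. For any fixed removal sequence that reaches $U$ and then removes $v$, those variables determine whether the sequence occurs. They also determine all earlier degree vectors. Given the past, $\Pi d^{U'}$ is therefore Gaussian with mean $\alpha\Pi(d^U|_{U'})$ and covariance $\alpha\Pi$. The centered Brownian vectors obey the same recursion, since $(m-3)^2(t_{m-1}-t_m)=\alpha$. ∎

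The value $D(V)$ depends only on these removals, so we work with the Brownian process. Fix a round with $N\ge16$. All its steps have $t_m\in[1/N,2/N]$. Let $Z_u=\max_{t\le2/N}|\beta_u(t)|$.

The survivors have been selected for favorable noise. The next lemma shows that this selection does not accumulate.

**Lemma 6.** *There is an absolute constant $K$ such that, with probability at least $1-e^{-N/8}$, fewer than $N/4$ vertices of $U$ have $Z_u>K/\sqrt N$.*

*Proof.* For $i\ge0$, let $\tau_i=2^{-i}/N$ and $m_i=\min(n,2^iN+1)$. The set $U_{m_i}$ contains $U$ and is determined by the paths up to time $\tau_i$. Let $B_i$ count the $u\in U_{m_i}$ with
$$\max_{\tau_i\le t\le2\tau_i}|\beta_u(t)-\beta_u(\tau_i)|>(i+4)\sqrt{\tau_i}.$$
Given the paths up to $\tau_i$, these events are independent, each with probability at most $2e^{-(i+4)^2/2}\le4^{-i}/64$. The conditional expectation of $e^{B_i}$ is thus at most $\exp(2^{-i}N/16)$.

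Successive conditioning and monotone convergence give $\mathbb E\exp(\sum_iB_i)\le e^{N/8}$, so $\Pr(\sum_iB_i\ge N/4)\le e^{-N/8}$. A vertex of $U$ counted by no $B_i$ has $Z_u\le K/\sqrt N$, where $K=\sum_i(i+4)2^{-i/2}$. ∎

We call the round *calm* if the event of Lemma 6 holds.

*Proof of Theorem 1(a) for SortVertices.* We again bound the two terms of Lemma 1.

*Inversions.* Apply (3) to the set $U_m$ from which $u$ is removed. The cardinality in (3) is at least $3N/8$, and the noise terms of $u$ and $v$ differ by at most $N(Z_u+Z_v)$. So we may take $e_u=3Z_u$. Reflection gives $\mathbb Ee^{NZ_u^2/8}\le3$. By Jensen's inequality,
$$\mathbb E\sum_{u\in U}Z_u^2\le8\log\Big(\frac1N\sum_{u\in V}\mathbb Ee^{NZ_u^2/8}\Big)\le C\ell.$$
Hence $\mathbb E\,N\sum_{u\in U} e_u^2\le CN\ell$.

*Inner vertices in a calm round.* At each step, some remaining vertex $v$ has $x_v\le\lambda$ and $Z_v\le K/\sqrt N$, because $N/2-N/8-N/4>0$. If a vertex $u$ with $x_u>\lambda$ is removed from $U_m$, then (4) yields
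$$0\le\sum_{w\in U_m\setminus\{u\}}(M_{uw}-\lambda)_+\le(m-2)\Big(\frac K{\sqrt N}-\beta_u(t_m)\Big)\le H_u.\tag{7}$$
Here $H_u=K\sqrt N+N\max_m(-\beta_u(t_m))_+$, with the maximum over the steps of the round. For a fixed vertex,
$$\Pr(H_u\ge z\sqrt N)\le h(z):=e^{-(z-K)_+^2/4}.$$

Call $v$ *strong* if $\beta_v(t_m)>K/\sqrt N$ at every step of the round. By Brownian scaling, a fixed vertex is strong with probability at least
$$\eta=\Pr\Big(\min_{1\le t\le2}\beta(t)>K\Big)>0.$$
By (7), no strong vertex of level above $\lambda$ is removed in a calm round. The following part of the advantage of $u$ therefore lasts throughout the round:
$$T_u=\sum_{v\in U\setminus\{u\},\ v\text{ strong}}(M_{uv}-\lambda)_+.$$

Consider $u$ with $\Phi_u>0$, and define
$$b_u=\max_{v\in U\setminus\{u\}}(M_{uv}-\lambda),\qquad Q_u=\{v\in U:x_v\ge\lambda+b_u\},$$
$$r_u=|Q_u|-1,\qquad \kappa_u=G_u/b_u.$$
Then $u\in Q_u$, $1\le r_u\le\kappa_u$ and $\Phi_u\le\kappa_ub_u^2$.

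Suppose that $u$ is removed in a calm round. Then (7) gives $T_u\le H_u$. Applied to the first vertex $v$ removed from $Q_u$, it also gives $r_ub_u\le H_v$. Hence $F_1\cup(F_2\cap F_3)$ occurs, where
$$F_1=\{H_u\ge\eta G_u/2\},\quad F_2=\{T_u\le\eta G_u/2\},\quad F_3=\Big\{\max_{v\in Q_u}H_v\ge r_ub_u\Big\}.$$

Now condition on the sequence of vertices removed before the round and on their entire paths. We do not condition on calmness. This fixes $U$, $\lambda$, $G_u$, $\Phi_u$ and $Q_u$. As in Lemma 3, the occurrence of the sequence is an increasing event in the independent increments of the remaining paths on the grid $0,t_n,\dots,t_3$. Each $F_i$ is decreasing in these increments. By the Harris and Chernoff inequalities, the conditional probabilities satisfy
$$\Pr(F_1)\le h\Big(\frac{\eta G_u}{2\sqrt N}\Big),\qquad\Pr(F_2)\le e^{-\eta\kappa_u/8},\qquad\Pr(F_3)\le2\kappa_u\,h\Big(\frac{r_ub_u}{\sqrt N}\Big).$$

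Lemma 2 handles the first event:
$$\sum_u\Phi_u\Pr(F_1)\le2N\sum_{j\ge0}(j+1)^2h(\eta j/2)\le CN.$$
For the other two, we use $\Pr(F_2\cap F_3)\le\sqrt{\Pr(F_2)\Pr(F_3)}$ to get
$$\Phi_u\Pr(F_2\cap F_3)\le\sqrt2\,\kappa_u^{3/2}e^{-\eta\kappa_u/16}\cdot b_u^2\sqrt{h(r_ub_u/\sqrt N)}\le\frac{CN}{r_u^2}.$$
The vertex with the $i$-th highest level in $U$ has $r_u\ge\max(1,i-1)$, so these terms also sum to at most $CN$. We conclude that
$$\mathbb E\Big[\mathbf 1_{\text{calm}}\sum_{u\in I}\Phi_u\Big]\le CN.$$

*The remaining rounds.* Let $Z^*=\max_{u\in V}\max_{t\le1}|\beta_u(t)|$, so that $(\mathbb E Z^{*4})^{1/4}\le C\sqrt{\log n}$. Apply Lemma 1 to a single removal of $u$ from $U_m$, with $e=0$ and $\lambda=x_v$ for a lowest non-source vertex $v\in U_m$. This gives
$$D(U_m)-D(U_{m-1})\le G_u=M(u,U_m)-M(v,U_m)\le2mZ^*.$$
Any round therefore costs at most $2N^2Z^*$. The rounds with $N<16$ contribute $O(\sqrt{\log n})$ to the root mean square of $D(V)$. By Cauchy–Schwarz and Lemma 6, the rounds that are not calm contribute at most $C\sqrt{\log n}\sum_NN^2e^{-N/32}$. Together with (5) and (2), this proves the claim. ∎

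### 4.4 From the Order to the Communities

The segmentation uses the same data as the order, so we need a bound that is uniform over orders. A union bound over all $n!$ of them would cost a logarithm, which the next lemma avoids.

**Lemma 7.** *In the sub-Gaussian model, let*
$$\xi_\delta=\sup_{X\in\mathcal N_n}\big(2|\langle W,X-M\rangle|-\delta\|X-M\|^2\big).$$
*Then $\mathbb E\xi_\delta\le Cn/\delta$ for every $\delta>0$.*

*Proof.* Let $s_0=\max(1,|S|)$ and $s_j=\min(n,2^js_0)$, stopping when $s_j=n$. The *type* of an order is its sequence of prefixes of these sizes. Choosing each prefix inside the next shows that there are at most $8^n$ types.

Fix a type, and give weight $\omega_u=s_{j-1}$ to the vertices in positions $(s_{j-1},s_j]$. Let $X,X'$ be nested along orders of this type, with levels $c_u,c'_u$. The $\omega_u$ pairs from $u$ to earlier blocks each differ by $c_u-c_u'$. The block of $u$ has at most $\omega_u$ vertices, and a pair inside it differs by at most the larger of the two level differences. Hence
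$$\sum_u\omega_u(c_u-c'_u)^2\le\|X-X'\|^2\le2\sum_u\omega_u(c_u-c'_u)^2.$$
So each type embeds in $\mathbb R^n$ with distortion at most $\sqrt2$. The nested arrays within distance $r$ of $M$ can thus be covered by $(Cr/\varepsilon)^n$ balls of radius $\varepsilon\le r$.

Let $\Gamma(r)$ be the supremum of $|\langle W,X-M\rangle|$ over these arrays. Dudley's inequality gives $\mathbb E\Gamma(r)^3\le Cr^3n^{3/2}$. With $r_j=2^j\sqrt n/\delta$,
$$\xi_\delta\le2\Gamma(r_0)+\sum_{j\ge1}\big(2\Gamma(r_j)-\delta r_{j-1}^2\big)_+.$$
Since $(a-b)_+\le a^3/b^2$ for $a\ge0$ and $b>0$, the $j$-th term has expectation at most $C2^{-j}n/\delta$. ∎

*Proof of Theorem 1(b) and (c).* Every nested $X$ satisfies
$$(1-\delta)\|X-M\|^2-\xi_\delta\le q(X)-\|W\|^2\le(1+\delta)\|X-M\|^2+\xi_\delta.\tag{8}$$
Let $X$ attain $\Delta_k$. By (1) and (2), $\|X^\pi-M\|\le\Delta_k+2D(V)$. Since $q(\hat M_k)\le q(X^\pi)$, we get, for all $k$ simultaneously,
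$$(1-\delta)\|\hat M_k-M\|^2\le(1+\delta)\big(\Delta_k+2D(V)\big)^2+2\xi_\delta.$$
Taking $\delta=\varepsilon/7$ and using $(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$ proves (b).

If $M\in\mathcal N_k$, then $q(\hat M_k)\le q(M^\pi)$. By (8) with $\delta=1$, this exceeds the optimum by at most $8D(V)^2+2\xi_1$, which proves (c). ∎

*Proof of the second claim of Theorem 2.* For $u$ removed in the round $(U,U')$ with $U'\ne\emptyset$, put $\hat y_u=\sqrt{A(u,U')/|U'|}$. Set $\hat Y_{uv}=\hat y_u$ for all $v$ preceding $u$. Let $\sqrt{\tilde M_k}$ be the result of segmenting $\hat Y$ along $\pi$.

Here $D$ refers to $\sqrt M$. Let $Y$ attain $D(V)$, with levels $c_u\ge0$. The reverse triangle inequality gives
$$\sqrt{|U'|}\,|\hat y_u-c_u|\le|R_u(U')|+\Big(\sum_{v\in U'}\big(\sqrt{M_{uv}}-c_u\big)^2\Big)^{1/2}.$$
At most $2|U'|$ vertices precede $u$, so
$$\|\hat Y-Y\|^2\le4D(V)^2+4\sum_{\text{rounds}}\sum_{u\in I}R_u(U')^2.$$
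A round has at most $e^{N\ell}2^N$ possible pairs $(I,U')$. Lemma 4 and (5) therefore give $\mathbb E\|\hat Y-\sqrt M\|^2\le Cn$. Finally, for any $X\in\mathcal N_k$,
$$\big\|\sqrt{\tilde M_k}-\sqrt M\big\|\le\|X^\pi-\hat Y\|+\|\hat Y-\sqrt M\|\le\|X-\sqrt M\|+2D(V)+2\|\hat Y-\sqrt M\|.$$
Minkowski's inequality completes the proof. ∎

## 5 Related Work

**Peeling and nested subgraphs.** The peeling order is the smallest-last order of Matula and Beck [19]. Charikar [4] showed that one of its prefixes approximates the densest subgraph within a factor of two. Bahmani et al. [2] peel in batches for the same purpose. The density-friendly decomposition [21] gives an exactly computable chain when density means edges per vertex. These are worst-case results for other objectives.

**Core–periphery models.** Borgatti and Everett [3] formalized core–periphery structure. Gallagher et al. [7] introduced the layered block model as a statistical counterpart of the core decomposition, and fit it by Gibbs sampling. Theorem 2 gives a rate-optimal estimator for their model.

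**A single planted community.** Sorting by degree finds planted cliques of size $C\sqrt{n\log n}$ [15], and spectral methods reach $C\sqrt n$ [1]. Closest to our work, Feige and Ron [6] reach $C\sqrt n$ by peeling followed by a clean-up step. Gheissari et al. [9] build on their analysis. Dekel et al. [5] filter by degree in geometrically shrinking rounds, using fresh edges in each. The idea that shrinking the graph amplifies an inner community comes from these papers, which treat one community above a recovery threshold. Lemma 5 is similar in spirit to the independent death processes that Janson and Luczak [14] use for cores.

**Matrix estimation.** For general block models with $k$ blocks, the minimax squared error is of order $k^2+n\log k$ [8]. For $k\le\sqrt n$, low-degree polynomial estimators cannot improve on $kn$ by more than logarithmic factors [17]. Nested arrays are permuted bi-isotonic matrices. For that class, with bounded entries, the minimax error is $n$ up to logarithms [18], while the efficient estimators of [16, 20] attain about $n^{7/6}$. Graf et al. [10] attain $n\operatorname{polylog}n$ when the number of values is bounded. Nested arrays are also permuted anti-Monge matrices, for which the bounds of [13] depend on the range of the entries.

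To our knowledge, no earlier efficient estimator attains error $O(n)$ on all nested arrays. Our bounds have no logarithmic factor and do not depend on the number or range of the levels.

## 6 Lower Bounds

**Comparison to arbitrary estimators.** The rates of Theorems 1 and 2 cannot be improved. In the Gaussian model this holds near every nested array. The proof is Assouad's standard argument.

**Proposition 1.** *Let $|S|<n/2$, and consider any estimator $\hat M$.*

*(a) In the Gaussian model, for every nested $M_0$ there is a nested $M$ with $\|M-M_0\|^2\le\sigma^2n$ and $\mathbb E\|\hat M-M\|^2\ge c\sigma^2n$. If $M_0$ is constant, we can take $M\in\mathcal N_2$.*

*(b) In the Bernoulli model, for every $\rho\in[1/n,1/2]$ there is $M\in\mathcal N_2$ with entries in $[\rho/2,\rho]$ and $\mathbb E\|\sqrt{\hat M}-\sqrt M\|^2\ge cn$.*

*Proof.* For (a), let $V'$ consist of the first $\lceil n/2\rceil$ vertices in an order along which $M_0$ is nested. Lower the level of each other vertex by $\delta=\sigma/\sqrt n$, independently with probability $1/2$.

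Changing the decision for one vertex $u$ changes fewer than $n$ entries, each by at most $\delta$. The two laws have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, any guess of this decision errs with probability at least $1/4$. On the other hand, a squared error below $|V'|\delta^2/4$ on the pairs between $u$ and $V'$ identifies the decision. The average risk is thus at least $\lfloor n/2\rfloor|V'|\delta^2/16$.

For (b), start from the constant array $\rho$ and lower the square roots of the levels by $\delta=1/(4\sqrt n)$. Each changed entry contributes divergence at most $4\rho\delta^2/(\rho(1-\rho))\le8\delta^2$, and the same argument applies. ∎

**Comparison to the degree order.** In the experiments of [22], peeling almost always beats sorting once by degree. That baseline does not attain the optimal rate.

**Proposition 2.** *In the Gaussian model with $S=\emptyset$, there is $M\in\mathcal N_2$ such that, with probability $1-o(1)$, every array $Y$ nested along the degree order has $\|Y-M\|^2\ge c\sigma^2n\log n$.*

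*Proof.* Take $\sigma=1$. Give level $\theta$ to a core of $s=\lceil\sqrt n\rceil$ vertices and level $0$ to the rest, where $\theta(s-1)=\frac14\sqrt{(n-2)\log n}$. As in Lemma 5, the noise in the degrees is distributed, up to a common shift, as $\sqrt{n-2}\,z_u$ with independent standard normal $z_u$.

With probability $1-o(1)$, there are $n^{7/8-o(1)}>s$ outer vertices with $z_u>\frac12\sqrt{\log n}$, and at most $s/2$ core vertices with $z_u>\frac14\sqrt{\log n}$. At most half of the core then lies in the first $s$ positions. So $\|M^\pi-M\|^2\ge\frac34\theta^2\binom s2\ge cn\log n$, and (2) completes the proof. ∎

## 7 Concluding Remarks

Peeling followed by monotone segmentation estimates nested communities at the minimax rate, uniformly in their number, sizes and densities. In terms of this rate, exhaustive search gains at most a constant factor over the heuristic.

Two questions remain. For unweighted graphs, we proved the $O(n)$ bound for BatchSort and exact recovery for SortVertices, but not the $O(n)$ bound for SortVertices. That would need a substitute for Lemma 5. It is also open whether a similarly simple order is optimal when the expected weights are only approximately nested.
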